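# Lead Order Misspecification with an Unrestricted Lag Order: A Sharp Threshold for Testing Noncausality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when a noncausal autoregression can be distinguished from causal autoregressions of unrestricted order. The process is observed with independent Gaussian noise, which may be zero. Its errors have finite variance and satisfy irreducibility and smoothness conditions that hold in the Student family. We show that the answer depends on one number, the largest share of the spectrum due to the signal at any frequency. If this share is at most a universal constant $c_*$, no test has power above its size, at any sample size. If it exceeds $c_*$, there are consistent tests whose level holds uniformly over all lag orders. The constant is that of the Hummel–Scheinberg–Zalcman problem for zero-free functions in $H^2$. It satisfies $2/e\le c_*<1$, and its conjectured value is $2/e$. We also show that the constrained Generalized Covariance criterion with power transformations has infimum zero over causal models, and that with symmetric stable errors noncausality is untestable even without noise.

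## 1 Introduction

Mixed causal-noncausal autoregressions, denoted MAR($r,s$), have $r$ lags and $s$ leads. The leads generate locally explosive episodes, so the main empirical question is whether there are any [Breidt et al. (1991), Lanne and Saikkonen (2011), Gouriéroux and Zakoïan (2017)]. Non-Gaussian errors identify the filter [Findley (1986), Cheng (1992)], and consistent methods exist for models of given order [Velasco and Lobato (2018), Velasco (2022)]. Selecting the allocation of lags and leads nevertheless remains fragile [Gourieroux and Jasiak (2018)].

Manafi Neyazi (2025) treats this selection as a misspecification problem for the Generalized Covariance (GCov) estimator of Gourieroux and Jasiak (2023). In that paper, a wrong allocation reproduces the true residuals by flipping roots across the unit circle. Stationarity constraints are imposed to prevent the flip, and models of different total orders are then compared. This raises a basic question. The constraints separate a noncausal process from each causal model, but the researcher does not know the lag order. Do they separate it from all causal models at once? Identification does not settle this, because a process may lie outside a family and still be a limit of its members.

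The closest earlier work is by Bickel and Bühlmann (1996, 1997), who study the closures of the moving average and autoregressive families. They show that limits can contain Gaussian and Poisson components, and that this obstructs tests of linearity. We borrow their viewpoint. To our knowledge, the boundary between testable and untestable noncausal processes has not been determined before.

The paper makes three contributions. First, we find this boundary for MAR processes observed with independent Gaussian noise. Suppose the errors have finite variance and satisfy an irreducibility condition. Then the process is a limit of causal autoregressions if and only if the signal accounts for at most a fraction $c_*$ of the spectrum at almost every frequency. Under a mild smoothness condition, this is also the exact boundary for testing. The constant does not depend on the orders, the coefficients, the error law or the shape of the noise spectrum.

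Second, we prove the analytic result behind the threshold. It states that the optimal coefficient bound for zero-free functions holds frequency by frequency, with the same constant.

Third, we give two negative results without noise. Causal models drive the constrained GCov criterion with power transformations to zero, even if all lags enter the criterion. Also, every MAR process with symmetric stable errors is a limit of causal autoregressions with the same errors.

The results have three limitations. We identify the threshold with a classical extremal constant and bound it, but we do not evaluate it. We give no rates, so the approximating orders may far exceed the sample size. Finally, the consistent tests come from a compactness argument and are not proposed as practical procedures.

**Outline:** Section 2 defines the competing families and states the threshold. Section 3 examines what the stationarity constraints rule out. Section 4 concludes. All proofs are in the Appendix.

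## 2 Misspecification with an Unrestricted Lag Order

### 2.1 The Observed Process

Let $m$ be normalized Lebesgue measure on the unit circle, $\|\cdot\|$ the norm of $L^2(m)$, and $\hat F(j)$ the $j$-th Fourier coefficient of $F$. The characteristic function of a law $f$ is $\varphi_f$. A real polynomial is *admissible* if it equals one at the origin and has no zero in the closed unit disc. This is the stationarity constraint.

**Assumption 1:** We observe $x_t=y_t+\eta_t$, where
$$\Phi(L)\Psi(L^{-1})y_t=\sigma\epsilon_t .$$
The polynomials $\Phi,\Psi$ are admissible, of exact degrees $r\ge0$ and $s\ge1$, and $\sigma>0$. The errors are i.i.d. with a non-Gaussian law $f_0$ of mean zero and variance one. The noise $(\eta_t)$ is an independent, centered, stationary Gaussian process with spectral density $w\ge0$ with respect to $m$.

The transfer function, the signal share and its peak are
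$$G(z)=\frac{\sigma}{\Phi(z)\Psi(1/z)},\qquad \rho=\frac{|G|^2}{|G|^2+w},\qquad \bar\rho=\operatorname{ess\,sup}\rho .$$
Without noise, $\bar\rho=1$.

### 2.2 Competing Specification Families

Let $\mathcal D$ be the set of error laws allowed in the competing models, and fix $0\le s'<s$. We consider two families.

- $\mathcal M_0$ consists of the causal processes $\Phi'(L)x_t=\sigma'\epsilon_t$, with $\Phi'$ admissible of any degree, $\sigma'>0$, error law $f_0$, and no noise.
- $\mathcal M(s')$ consists of all MAR processes with admissible polynomials, at most $s'$ leads, any number of lags, any scale and error law in $\mathcal D$, plus any independent centered stationary Gaussian noise.

Closures refer to weak convergence of finite-dimensional distributions.

**Assumption 2:** The set $\mathcal D$ contains $f_0$ and is weakly closed. Its members have mean zero, variance one and uniformly integrable squares.

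**Assumption 3:** If $f\in\mathcal D$, $\tau\in\mathbb R$ and a real sequence $(c_j)\in\ell^2$ satisfy
$$\varphi_{f_0}(u)=e^{-\tau u^2/2}\prod_j\varphi_f(c_ju)\quad\text{for all }u,\tag{1}$$
then $\max_j|c_j|\ge1$.

**Assumption 4:** For some $\gamma>0$ and all $u$, $|\varphi_{f_0}(u)|\le(1+\gamma u^2)^{-\gamma}$.

Assumption 2 gives $\mathcal M_0\subset\mathcal M(s')$. Assumption 3 is the irreducibility condition. It says that, up to a Gaussian term, one true shock cannot be assembled from smaller shocks with a common law in $\mathcal D$. Assumption 4 holds whenever $\varphi_{f_0}$ decays at least at a polynomial rate.

**Example 1:** Let $\mathcal D$ be the standardized Student laws with degrees of freedom in $[\nu_0,\infty]$, where $\nu_0>2$. Assumptions 2 to 4 hold for every non-Gaussian $f_0\in\mathcal D$.

**Example 2:** Let $f_0$ have density $3|x|e^{-\sqrt6|x|}$. Assumptions 3 and 4 hold for every $\mathcal D$ satisfying Assumption 2. For instance, $\mathcal D$ may contain all standardized laws with fourth moment at most 100.

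Both examples are verified in Appendix A.6.

### 2.3 The Threshold

Define
$$c_*=\sup\left\{\frac{|\hat F(q)|^2}{\|F\|^2}:\ q\ge1,\ F\in H^2\text{ has no zero in the open unit disc}\right\},\tag{2}$$
where complex coefficients are allowed. Thus $c_*$ is the largest share of its energy that a zero-free filter can place at a single positive lag. The following is the main result.

**Proposition 1:** Under Assumptions 1 to 3, the following statements are equivalent:

(i) the law of $(x_t)$ is in the closure of $\mathcal M_0$;

(ii) the law of $(x_t)$ is in the closure of $\mathcal M(s')$;

(iii) $\bar\rho\le c_*$.

The implication from (iii) to (i) needs only Assumption 1.

**Proof:** See Appendix A.4.

Hummel, Scheinberg and Zalcman (1977) conjectured a coefficient bound for zero-free functions in $H^p$. Its case $p=2$ is the statement $c_*=2/e$. To bound $c_*$, let $\kappa$ be the supremum of $|\hat F(q)|$ over $q\ge1$ and zero-free analytic $F$ with $|F|\le1$ in the disc. Horowitz (1978) proved that
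$$\kappa\le1-\frac1{3\pi}+\frac4\pi\sin\frac1{12}<1 .$$

**Lemma 1:** $2/e\le c_*\le1-\frac47(1-\kappa)<1$.

**Proof:** See Appendix A.1.

**Remark 1:** The preprint arXiv:2612.21364 presents a proof of the Krzyż conjecture $\kappa=2/e$. With that value, Lemma 1 gives $0.735<c_*<0.85$. None of our propositions depends on the preprint.

### 2.4 Model Selection

A test at sample size $T$ is a measurable function of $(x_1,\dots,x_T)$ with values in $[0,1]$. Its size over a family is the supremum of its rejection probability over that family.

**Proposition 2:** Let Assumption 1 hold.

(i) Suppose that $\bar\rho\le c_*$ and Assumption 4 holds. For every $T$, the power of any test against $(x_t)$ is at most its size over $\mathcal M_0$.

(ii) Suppose that $\bar\rho>c_*$ and Assumptions 2 and 3 hold. For every $\alpha_0\in(0,1)$ there are tests whose size over $\mathcal M(s')$ is at most $\alpha_0$ at every $T$, and whose power against $(x_t)$ tends to one. One sequence of tests can be chosen for any $\sigma$-compact set of such alternatives.

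**Proof:** See Appendix A.5.

In Example 1, a single sequence of tests is therefore consistent against all Student MAR processes with more than $s'$ leads, Gaussian ARMA noise and $\bar\rho>c_*$. Without noise and with a known error law, Assumption 3 can be dropped.

**Corollary 1:** Under Assumption 1 with $w=0$ and $\mathcal D=\{f_0\}$, the conclusion of Proposition 2(ii) holds.

**Proof:** See Appendix A.6.

**Example 3:** In Example 1, let $y_t=\psi y_{t+1}+\epsilon_t$ with $0<|\psi|<1$, and let the noise be white with variance $\omega^2$. Noncausality is testable if and only if
$$\omega^2<\frac{1/c_*-1}{(1-|\psi|)^2}.$$
At $\psi=0.3$, it is untestable whenever $\omega^2\ge0.74$.

**Remark 2:** If $w$ is proportional to $|G|^2$, then $(x_t)$ is an exact MAR($r,s$) process whose error has a Gaussian component. It is a limit of causal autoregressions once this component carries a fraction $1-2/e\approx0.264$ of the error variance.

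## 3 What the Stationarity Constraints Rule Out

The constraints make the transfer function of a causal autoregression zero-free in the disc, and every nonzero limit of such functions is zero-free. However, the dates of the errors are not observed. The filters $F$ and $z^{-k}F$ generate the same law, so the relevant limits allow a delay $k\to\infty$. The next result states what survives such a delay.

**Proposition 3:** Let $F_n$ be analytic and zero-free on the closed unit disc, and let $k_n\to\infty$ be integers. Suppose that $z^{-k_n}F_n$ converges weakly in $L^2(m)$ to a function $B$ that is nonzero almost everywhere. Suppose also that $|F_n|^2dm$ converges weakly to a measure bounded above by $W\,dm$, where $W\in L^1(m)$. Then
$$|B|^2\le c_*W\quad\text{almost everywhere.}$$

**Proof:** See Appendix A.2.

Definition (2) gives only $|\int B\,dm|^2\le c_*\int W\,dm$. To localize it, we cut out the part of $z^{-k_n}F_n$ above a short arc and close that part up into a new disc.

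Residual diagnostics do not detect this separation. Let $\Gamma(h)$ be the lag-$h$ autocovariance matrix of $(u_t,u_t^2,\dots,u_t^K)'$, where $u_t=\Phi'(L)x_t$. The population GCov criterion with all lags is
$$\mathcal L(\Phi')=\sum_{h=1}^\infty\operatorname{Tr}\big[\Gamma(h)\Gamma(0)^{-1}\Gamma(h)'\Gamma(0)^{-1}\big].$$

**Proposition 4:** Under Assumption 1 with $w=0$ and $E|\epsilon_t|^{2K}<\infty$, the infimum of $\mathcal L(\Phi')$ over admissible polynomials of all degrees is zero.

**Proof:** See Appendix A.7.

A causal model can thus have an arbitrarily small GCov criterion although, by Corollary 1, the whole family $\mathcal M_0$ can be rejected consistently.

Finite variance is essential for that rejection. The next result covers the Cauchy processes often used to model bubbles.

**Proposition 5:** Let $(y_t)$ be a MAR($r,s$) process with admissible polynomials and symmetric $\alpha$-stable errors, $0<\alpha<2$. For every $T$, the law of $(y_1,\dots,y_T)$ is a total variation limit of the laws generated by causal autoregressions with the same errors. Hence no test of that causal family has power above its size against $(y_t)$.

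**Proof:** See Appendix A.8.

## 4 Conclusion

Under Assumptions 1 to 4, leads can be detected without a bound on the lag order exactly when the signal share exceeds $c_*$ on a set of frequencies of positive measure. At or below this threshold, and always under symmetric stable errors, evidence of noncausality must rest on a further restriction of the causal models, such as a bound on their order. Rates in terms of that bound, practical tests and the multivariate case remain open.

## A Appendix

Throughout, $C$ denotes a constant that does not depend on $n$.

### A.1 Proof of Lemma 1

The function $(1+z)e^{z/(1+z)}=1+2z+\cdots$ is bounded and zero-free in the disc. Its squared norm is $2e$, because $\operatorname{Re}\,z/(1+z)=1/2$ on the circle. Hence $c_*\ge2/e$.

For the upper bound, dilation lets us take $F$ analytic and zero-free on the closed disc, with $\hat F(q)\neq0$. Multiply $F$ by a constant so that $X=z^{-q}F$ satisfies
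$$\|X-1\|^2=1-|\hat F(q)|^2/\|F\|^2 .$$
Write $X=Re^{i\vartheta}$ on the circle. Put $u=\log\max(R,0.6)$ and $R_1=\min(1,R/0.6)$. Let $\tilde u$ be the conjugate function of $u$, so that $\|\tilde u\|\le\|u\|$.

The function $Fe^{-u-i\tilde u}$ is zero-free and bounded by one. Therefore $\kappa\ge\int R_1\cos(\vartheta-\tilde u)\,dm$. Since $1-\cos(\vartheta-\tilde u)\le2(1-\cos\vartheta)+\tilde u^2$,
$$1-\kappa\le\int\big[1-R_1+u^2+2R_1(1-\cos\vartheta)\big]dm .$$

We claim that $1-R_1+u^2\le\frac74(1-R)^2$. For $R\ge0.6$, this follows from $|\log R|\le1.28|1-R|$. For $R<0.6$, put $d=1-R$. The left side is then at most $\frac53d-\frac25\le\frac74d^2$.

Finally, $R_1\le\frac53R$ and $|X-1|^2=(1-R)^2+2R(1-\cos\vartheta)$. Thus $1-\kappa\le\frac74\|X-1\|^2$. $\square$

### A.2 Proof of Proposition 3

Write $\langle\cdot\rangle_J$ for the average over an arc $J$. We first treat bounded functions.

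**Lemma A.1:** Let $g_n$ be analytic with positive real part on the closed disc. Suppose that $k_n\to\infty$ and $\operatorname{Re}g_n(0)=o(k_n)$. Then $X_n=z^{-k_n}e^{-g_n}$ satisfies, for every fixed arc $J$,
$$|\langle X_n\rangle_J|^2\le c_*\langle|X_n|^2\rangle_J+o(1).$$

**Proof:** Drop the index $n$ and take $|\operatorname{Im}g(0)|\le\pi$. For $\zeta=x+iy$ with $y\ge0$, put $z=e^{i\zeta}$ and
$$p(\zeta)=ig(z)/k,\qquad H(\zeta)=\zeta-p(\zeta),\qquad\Omega=\{\operatorname{Im}H>0\}.$$
Then $X=e^{-ikH}$ and $\Omega=\{|X|>1\}$.

*Step 1: the set $\Omega$.* This step parallels Biane's (1997) analysis of subordination. The function $e^{iH}=ze^{g(z)/k}$ has one simple zero in the disc and modulus above one on the circle. By Rouché's theorem, it takes each value in the open disc exactly once. Since $H(\zeta+2\pi)=H(\zeta)+2\pi$, the map $H$ is injective on $\Omega$.

Let $\delta=\sup_{\overline\Omega}|p|$ and $\mu=\operatorname{Re}g(0)$. The Herglotz formula and the Cauchy–Schwarz inequality give
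$$|g(z)|\le\pi+2\left(\frac{\mu\operatorname{Re}g(z)}{1-|z|^2}\right)^{1/2}.$$
On $\overline\Omega$ we have $\operatorname{Re}g\le k\log(1/|z|)$, which is at most $k(1-|z|^2)$ when $|z|\ge1/2$. When $|z|\le1/2$, we have $|g|\le\pi+3\mu$. Hence $k\delta\le\pi+2\sqrt{k\mu}+3\mu$, and $\delta\to0$.

The function $\operatorname{Im}p$ is positive, bounded and harmonic, so $\operatorname{Im}p(x+iy)/y$ is nonincreasing in $y$. Therefore $\Omega=\{y>y_0(x)\}$ for some $y_0(x)>0$. At $y=y_0(x)$ we have $y=\operatorname{Im}p$, so $y_0(x)\le\delta$.

*Step 2: a new disc.* Identify $J$ with an interval $(a,b)$. Put $N=\lceil k(b-a)/2\pi\rceil$ and $\ell=2\pi N/k$, so that $\ell\to b-a$. Let $U$ be a unit disc with coordinate $v$, and let
$$V=\{a+\delta<x<b-\delta,\ y>0\}.$$
Form $\Sigma$ from $U$ and $V$ by identifying each $\zeta\in V\cap\Omega$ with $v=\exp(2\pi iH(\zeta)/\ell)$.

This identification is injective, because $a<\operatorname{Re}H<b\le a+\ell$ on $V\cap\Omega$. Its graph is closed in $V\times U$, because $|v|<1$ forces $\operatorname{Im}H>0$. Thus $\Sigma$ is a Hausdorff Riemann surface. The overlap $V\cap\Omega$ is connected by Step 1, so $\Sigma$ is simply connected by van Kampen's theorem.

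The functions $v^{-N}$ on $U$ and $X$ on $V$ agree on the overlap. They define a zero-free meromorphic function $Y$ on $\Sigma$ with a single pole, of order $N$. The function $1/Y$ is bounded and nonconstant. The uniformization theorem therefore gives a conformal map $\chi$ from $\Sigma$ onto the unit disc that sends the pole to zero. Write
$$Y\circ\chi^{-1}(z)=z^{-N}F(z),$$
where $F$ is analytic and zero-free. For every $\varepsilon>0$, the set $\{|Y|\ge1+\varepsilon\}$ is a compact disc in $U$. The maximum principle then gives $|F|\le1$.

*Step 3: the boundary measure.* Let $u=-\log|\chi|>0$ on $V$. The bound $|F|\le1$ gives $u\ge(2\pi/\ell)\operatorname{Im}H$. We have $\operatorname{Im}H\ge y-\delta$ on $\Omega$ and $y\le\delta$ off $\Omega$. Hence
$$u\ge(2\pi/\ell)(y-\delta)\quad\text{on }V .$$

A sequence in $V$ that tends to a point of $I=(a+\delta,b-\delta)$ eventually lies outside $\Omega$. It has no limit point in $\Sigma$, so $u\to0$ along it. By Schwarz reflection, $\chi$ extends analytically across $I$, with $|\chi'|=\partial_yu>0$ there. It maps $I$ into the circle. It is injective on $I$, since otherwise it would identify nearby points of $V$.

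Let $x\in I$ be at distance more than $d=\sqrt\delta$ from the ends of $I$. The Poisson formula for the odd extension of $u$ gives
$$|\chi'(x)|=\frac2{\pi d}\int_0^\pi u(x+de^{i\theta})\sin\theta\,d\theta\ \ge\ \frac{2\pi}\ell\Big(1-\frac{4\sqrt\delta}\pi\Big).$$
The measure $|\chi'|dx/2\pi$ on $I$ has mass at most one. It is therefore within $o(1)$ of the uniform law on $J$ in total variation, and $m(\chi(I))\to1$.

At $z=\chi(x)$ we have $z^{-N}F(z)=X(e^{ix})$, and both functions are bounded by one on the circle. Consequently
$$\hat F(N)=\langle X\rangle_J+o(1),\qquad\|F\|^2=\langle|X|^2\rangle_J+o(1).$$
Definition (2) gives the lemma. $\square$

We now prove Proposition 3. Put $X_n=z^{-k_n}F_n$, and note that $\|F_n\|\le C$.

*The value at the origin.* Write $F_n=A_ne^{-g_n}$, where $A_n$ is outer with boundary modulus $\max(1,|F_n|)$. Then $\operatorname{Re}g_n$ is the Poisson integral of $\mu_n=\log^+(1/|F_n|)\,dm$. We claim that the total mass of $\mu_n$ is $o(k_n)$.

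Suppose instead that it is at least $\varepsilon k_n$ along a subsequence. Divide the circle into $N$ arcs of length $\ell=2\pi/N$. Along a further subsequence, one fixed arc $I$ has $\mu_n(I)\ge\varepsilon k_n/N$. Take $N$ large enough in terms of $\varepsilon$. For $z=te^{i\theta}$ with $e^{i\theta}\in I$ and $1-\ell\le t<1$,
$$\operatorname{Re}g_n(z)\ge\frac{(1-t^2)\varepsilon k_n}{4\ell^2N}\ge2k_n\log(1/t).$$
In this box, $|X_n(z)|\le t^{k_n}|A_n(z)|\le Ct^{k_n}(1-t)^{-1/2}$.

For a subarc $J\subset I$, Cauchy's theorem moves $\int_JX_n\,dz/z$ to the other three sides of the box over $J$. There the integral tends to zero by dominated convergence. Thus $B=0$ almost everywhere on $I$, a contradiction. The claim follows, and so $\log|F_n(0)|=o(k_n)$.

*Truncation.* Fix $R>1$. Let $O_n$ be outer with boundary modulus $\min(1,R/|F_n|)$ and $O_n(0)>0$. Then
$$\|1-O_n\|^2\le2-2O_n(0)\le2\int\log^+(|F_n|/R)\,dm\le C/R^2 .$$
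The function $O_nF_n/(2R)$ is zero-free and bounded by $1/2$, and its log-modulus at zero is $o(k_n)$. A slight dilation makes it analytic on the closed disc and changes it by $o(1)$ in $L^2$. Lemma A.1 now gives
$$|\langle O_nX_n\rangle_J|^2\le c_*\langle|F_n|^2\rangle_J+o(1).$$
Let $n\to\infty$ and then $R\to\infty$. We obtain $|\langle B\rangle_J|^2\le c_*\langle W\rangle_J$ for every arc $J$. Lebesgue differentiation completes the proof. $\square$

### A.3 Limits of Linear Processes

Consider processes
$$x^{(n)}_t=\sum_ja_{n,j}\,\xi^{(n)}_{t-j}+\eta^{(n)}_t,\tag{A.1}$$
where the $\xi^{(n)}_t$ are i.i.d. with law $f_n\in\mathcal D$, and $\eta^{(n)}$ is independent centered stationary Gaussian noise.

Linear combinations of these variables with bounded variance have uniformly integrable squares. To see this, split each error into a bounded centered part and a remainder that is uniformly small in $L^2$. The bounded parts and the noise contribute bounded fourth moments.

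It follows that if $x^{(n)}$ converges in law, its variance is bounded. Otherwise the standardized variables would tend to zero in probability along a subsequence while keeping variance one. Covariances then converge, and joint characteristic functions converge locally uniformly together with two derivatives.

The next lemma is a sequential form of the Darmois–Skitovich argument.

**Lemma A.2:** Let Assumption 2 hold. Suppose that (A.1) converges in law to $\epsilon_t+\eta'_t$, where $(\epsilon_t)$ is as in Assumption 1 and $\eta'$ is an independent centered stationary Gaussian process. Then (1) holds for some $f\in\mathcal D$ and some $|c_1|\ge|c_2|\ge\cdots$, with
$$\tau=1-\sum_jc_j^2\ge-\operatorname{Var}\eta'_0 .$$
Moreover, along a subsequence there are integers $k_n$ such that $a_{n,k_n}\to c_1$ and $a_{n,k_n+h}\to0$ for every $h\ne0$.

**Proof:** Order the coefficients by decreasing modulus, and let $k_n$ be the index of the first. Pass to a subsequence along which $f_n\to f$ and the $j$-th ordered coefficient converges to some $c_j$, for every $j$. That coefficient is at most $C/\sqrt j$ in modulus. Also, $\log\varphi_{f_n}(u)=-u^2/2+o(u^2)$ uniformly in $n$. Taking limits in the characteristic function of $x^{(n)}_0$ gives (1) with the stated $\tau$. In particular, $f$ is not Gaussian and $c_1\ne0$.

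Near zero, put
$$R_n(u)=\log|\varphi_{f_n}(u)|+u^2/2,\qquad\varrho_n(u)=R_n(u)/u^2,\qquad\varrho_n(0)=0 .$$
Define $\varrho$ in the same way from $f$. It is continuous and even, and $\varrho_n\to\varrho$ uniformly near zero.

We claim that $\varrho$ has a constant strict sign in a punctured neighborhood of zero. By Cramér's theorem, $|\varphi_f|^2$ is the characteristic function of a symmetric non-Gaussian law. The normal law is determined by its moments. So there is a first even order $2l$ at which the moment of this symmetric law is infinite or differs from that of $N(0,2)$. By Taylor's formula, with Fatou's lemma in the infinite case, $(|\varphi_f(u)|^2-e^{-u^2})/u^{2l}$ has a nonzero limit at zero, possibly infinite. This proves the claim.

Fix $h\ne0$ and let $Z=ux^{(n)}_0+vx^{(n)}_h$. For $(u,v)$ near the origin,
$$\log|Ee^{iZ}|+\tfrac12\operatorname{Var}Z=\sum_jR_n(a_{n,j}u+a_{n,j+h}v).$$
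The limit is a function of $u$ plus a function of $v$, and its second derivative in $u$ vanishes at $u=0$. Hence $\sum_ja_{n,j}^2R_n''(a_{n,j+h}v)\to0$ uniformly for small $v$. Integrating twice in $v$ gives, for a fixed small $v\ne0$,
$$\sum_ja_{n,j}^2\,\varrho(a_{n,j+h}v)\to0 .$$
All terms have the same sign. The term $j=k_n$ therefore tends to zero, which forces $a_{n,k_n+h}\to0$. $\square$

**Lemma A.3:** Let Assumption 2 hold, and let $P$ be a limit law of processes (A.1). Either $P$ is ergodic, or for some $\lambda$ the averages $N^{-1}\sum_{t=1}^Nx_t\cos\lambda t$ converge in $L^2(P)$ to a nondegenerate Gaussian variable.

**Proof:** The function $\varphi_f(a+b)-\varphi_f(a)\varphi_f(b)e^{-ab}$ vanishes on both axes, and its mixed derivative vanishes at the origin. Uniformly over $\mathcal D$, its modulus is therefore at most $|ab|\,\varpi(|a|+|b|)$, where $\varpi$ is finite and nondecreasing with $\varpi(0+)=0$.

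Let $U,V$ be finite linear combinations of the $x_t$, and let $V_h$ be the shift of $V$ by $h$. Under (A.1), let $a_j$ and $b_{j-h}$ be the coefficients of $U$ and $V_h$ on $\xi_j^{(n)}$. Comparing the products factor by factor gives
$$\Delta_h:=\big|Ee^{i(U+V_h)}-Ee^{iU}Ee^{iV}e^{-\operatorname{Cov}(U,V_h)}\big|\le C\sum_j|a_jb_{j-h}|\,\varpi(|a_j|+|b_{j-h}|).$$
Terms in which both coefficients have modulus at most $\delta$ contribute at most $C\varpi(2\delta)$. For the other terms, use $\sum_{|a_j|>\delta}|a_j|\le C/\delta$ and $\sum_{h=1}^N|b_{j-h}|\le C\sqrt N$, and the same bounds with the roles exchanged. This gives
$$N^{-1}\sum_{h=1}^N\Delta_h\le C\varpi(2\delta)+C/(\delta\sqrt N).$$
The bound passes to $P$, so $\Delta_h\to0$ in Cesàro mean under $P$.

If the spectral measure of $P$ has no atom, Wiener's theorem gives $|\operatorname{Cov}(U,V_h)|\to0$ in Cesàro mean. The functions $e^{iU}$ span a dense subspace of $L^2(P)$, so $P$ is ergodic.

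If there is an atom at $\lambda$, the stated averages converge in $L^2(P)$ to a variable with positive variance. Under (A.1), their coefficients on the errors are at most $C/\sqrt N$ in modulus. The limit is therefore Gaussian by Lindeberg's theorem. $\square$

### A.4 Proof of Proposition 1

Statement (i) implies (ii) because $\mathcal M_0\subset\mathcal M(s')$.

**(ii) implies (iii).** Let the approximating processes have filters $G_n=\sigma_n/(\Phi_n(z)\Psi_n(1/z))$. Apply the finite filter $1/G$ to them and use Lemma A.2. Along a subsequence, $z^{-k_n}G_n\to c_1G$ weakly in $L^2$. Assumption 3 gives $|c_1|\ge1$.

Admissible polynomials of degree at most $s'$ have bounded coefficients. We may therefore assume $\Psi_n\to\Psi_\infty$, where $\Psi_\infty(0)=1$. The functions $F_n=\sigma_n/\Phi_n$ are zero-free, and
$$z^{-k_n}F_n\to B:=c_1G(z)\Psi_\infty(1/z)\quad\text{weakly.}$$

Since $s'<s$, the rational function $B$ has a pole in $0<|z|<1$. It thus has infinitely many nonzero Fourier coefficients of negative index. As $z^{-k_n}F_n$ has none below $-k_n$, we must have $k_n\to\infty$.

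The spectral measures converge. So along a subsequence, $|F_n|^2dm$ converges weakly to a measure bounded by $|\Psi_\infty|^2(|G|^2+w)\,dm$. Proposition 3 gives $c_1^2\rho\le c_*$ almost everywhere.

**(iii) implies (i).** Put $W=|G|^2+w$. We construct causal autoregressive filters $G_n$ and integers $k_n$ such that
$$z^{-k_n}G_n=G+e_n,\qquad\sup_j|\hat e_n(j)|\to0,\qquad|G_n|^2dm\to W\,dm\ \text{ weakly}.\tag{A.2}$$
We may assume that $w$ is bounded and $\bar\rho<c_*$. Indeed, $\min(w,l)+1/l$ has both properties for large $l$ and converges to $w$ in $L^1$, so a diagonal sequence covers the general case.

*Step 1: matching the signal share.* Take a nearly extremal function in (2), dilate it and truncate its logarithm. This yields $q\ge1$ and an entire function
$$F(v)=\exp\Big(\sum_{j=1}^Jb_jv^j\Big)\quad\text{with}\quad|\hat F(q)|^2/\|F\|^2>\bar\rho .$$
For $z$ on the circle, let $t(z)$ be the smallest $t\in[0,1]$ such that
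$$|\hat F(q)|^2t^{2q}\big/\|F(t\,\cdot)\|^2=\rho(z).$$
Let $O$ be the outer function with $O(0)>0$ and $|O(z)|^2=W(z)/\|F(t(z)\,\cdot)\|^2$. It is bounded and has real coefficients. On the upper half-circle, choose a measurable $\beta$ with $|\beta|=t$ and $O\hat F(q)\beta^q=G$.

*Step 2: dispersing the other terms.* The function $S_\Lambda(z)=\exp\big(-\Lambda\frac{1+z}{1-z}\big)$ is bounded and zero-free in the disc. It equals $e^{-i\Lambda\cot(\theta/2)}$ at $z=e^{i\theta}$. For $0<\theta<\pi$, put $\beta_\Lambda=\beta e^{i(\Lambda/q)\cot(\theta/2)}$ and
$$h_{\Lambda,N}=O\,S_\Lambda\,F(\beta_\Lambda z^N)=\sum_{j\ge0}z^{jN}\,O\hat F(j)\beta^j\,e^{-i\Lambda(1-j/q)\cot(\theta/2)}.$$
Extend this function to the lower half-circle by $h(\bar z)=\overline{h(z)}$. The term $j=q$ is $z^{qN}G$.

For every $\phi\in L^1(0,\pi)$,
$$\sup_{l\in\mathbb Z}\Big|\int_0^\pi\phi(\theta)\,e^{i\lambda\cot(\theta/2)-il\theta}d\theta\Big|\to0\quad\text{as }|\lambda|\to\infty.\tag{A.3}$$
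For indicators of compact subintervals, this is van der Corput's second derivative estimate. The general case follows by density.

Since $\sum_j|\hat F(j)|<\infty$, the Fourier coefficients of $h_{\Lambda,N}-z^{qN}G$ tend to zero as $\Lambda\to\infty$, uniformly in their index and in $N$. For fixed $\Lambda$, the Riemann–Lebesgue lemma shows that, as $N\to\infty$, $|h_{\Lambda,N}|^2$ converges weakly to
$$|O|^2\sum_j|\hat F(j)|^2t^{2j}=W .$$

*Step 3: meeting the constraints.* Extend $d_j=b_j\beta_\Lambda^j$ to the lower half-circle by conjugation. Let $d_{j,N}$ be its Fejér mean of degree $N-1$, and put
$$\tilde h_{\Lambda,N}=O\,S_\Lambda\exp\Big(\sum_{j=1}^Jd_{j,N}(z)\,z^{jN}\Big).$$
The exponent is a real polynomial. Thus $\tilde h_{\Lambda,N}$ is bounded, analytic and zero-free, has real coefficients, and is positive at zero. Fejér means are uniformly bounded and converge in $L^2$, so $\|\tilde h_{\Lambda,N}-h_{\Lambda,N}\|\to0$ as $N\to\infty$.

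Now dilate $\tilde h_{\Lambda,N}$ and replace its reciprocal by a Taylor polynomial of high degree. This approximates it in $L^2$ by filters $\sigma'/\Phi'$ with $\Phi'$ admissible. Choosing first $\Lambda$, then $N$, and then this last approximation gives (A.2).

*Step 4: the limit law.* The delay $k_n$ does not change the law of the process. By (A.2), $e_n\to0$ weakly and $|e_n|^2dm\to w\,dm$ weakly.

Consider a fixed linear combination of the variables $(G+e_n)(L)\epsilon_t$. Its coefficients on the errors have the form $a_j+b_{n,j}$, with $(a_j)\in\ell^2$ fixed and $\sup_j|b_{n,j}|\to0$. Moreover, $\sum_jb_{n,j}^2$ tends to the variance $v$ of the same combination of the $\eta_t$. Use continuity for finitely many $j$ and the quadratic expansion of $\log\varphi_{f_0}$ for the others. This gives
$$\prod_j\varphi_{f_0}(a_j+b_{n,j})\to e^{-v/2}\prod_j\varphi_{f_0}(a_j).$$
The limit is the law of $y_t+\eta_t$. $\square$

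### A.5 Proof of Proposition 2

**(i)** We show that the sequence (A.2) converges in total variation on $T$ observations. Since $\bar\rho\le c_*<1$ and $|G|$ is bounded below, $w\ge2\lambda$ for some $\lambda>0$.

Write the observation vector as $\sum_jv_{n,j}\epsilon_j$ with $v_{n,j}\in\mathbb R^T$, and fix $\delta>0$. By (A.2), there is a finite set $A$ of indices such that, for large $n$,
$$|v_{n,j}|\le\delta\ \text{ for }j\notin A,\qquad\sum_{j\notin A}(u'v_{n,j})^2\ge\lambda|u|^2\ \text{ for all }u\in\mathbb R^T .$$
By Assumption 4 and the concavity of the logarithm, the characteristic function is then bounded in modulus by
$$(1+\gamma\delta^2|u|^2)^{-\gamma\lambda/\delta^2}.$$
This is integrable on $\mathbb R^T$ for small $\delta$. Fourier inversion and dominated convergence give convergence of the densities. Scheffé's lemma gives convergence in total variation, so the rejection probability of every test converges.

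**(ii)** We compare empirical laws, in the spirit of Ryabko (2012). Let $d$ metrize weak convergence of laws on the compact space $[-\infty,\infty]^{\mathbb Z}$. Let $\hat P_T$ be the empirical law of the $T$ shifts of the periodically extended sample. Let $\mathcal C$ be a compact set of alternatives. By Proposition 1, it is disjoint from the closure of $\mathcal M(s')$.

We claim that for every $\varepsilon>0$ there are $\delta>0$ and $T_0$ such that
$$\sup_{P\in\mathcal M(s')}P\big(d(\hat P_T,\mathcal C)\le\delta\big)\le\varepsilon\quad\text{for all }T\ge T_0.\tag{A.4}$$
Otherwise, there are $P_n\in\mathcal M(s')$, $T_n\to\infty$ and $\delta_n\to0$ for which these events have probability above $\varepsilon$. Along a subsequence, $P_n\to P$. We may also assume that the conditional law of $\hat P_{T_n}$, given the event, converges to a law on $\mathcal C$. By stationarity, the expectation of $\hat P_{T_n}$ tends to $P$. Hence $P\ge\varepsilon Q$, where $Q$ is a mixture of members of $\mathcal C$.

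Suppose first that the variances under $P_n$ are bounded. The averages in Lemma A.3 tend to zero in probability under each member of $\mathcal C$, and hence under $Q$. They cannot have a nondegenerate Gaussian limit under $P$. Thus $P$ is ergodic. An ergodic law is not a nontrivial mixture of stationary laws, so $P=Q\in\mathcal C$. This contradicts Proposition 1.

Suppose next that the variances tend to infinity along a subsequence. Standardize the processes and take a limit law $P'$, which has variance one. Since $Q$ is carried by real-valued paths, $P\ge\varepsilon Q$ implies that $P'$ gives mass at least $\varepsilon$ to the zero path. Lemma A.3 again gives ergodicity. Then $P'$ is concentrated on the zero path, a contradiction. This proves (A.4).

Finally, write the set of alternatives as $\bigcup_{i\ge1}\mathcal C_i$ with each $\mathcal C_i$ compact. Take $\delta_i$ and $T_i$ from (A.4) with $\varepsilon=2^{-i}\alpha_0$. Reject when $d(\hat P_T,\mathcal C_i)\le\delta_i$ for some $i$ with $T\ge T_i$. The size is at most $\alpha_0$. Every alternative is ergodic by Lemma A.3, so $\hat P_T$ converges almost surely to its law and the power tends to one. $\square$

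### A.6 Examples 1 and 2 and Proof of Corollary 1

**Example 1.** Assumption 2 follows from a uniform moment bound of some order between $2$ and $\nu_0$. Assumption 4 follows from the exponential decay of the characteristic function.

A standardized Student variable is a Gaussian variance mixture. Its mixing variable $V_\nu$ is inverse gamma with mean one. By uniqueness of Laplace transforms, (1) says that
$$V_\nu\overset d=\tau+\sum_jc_j^2V_{\nu',j},$$
with independent terms. The left side is random, so $\nu'<\infty$ and some $c_j\neq0$.

The supports of $V_\nu$ and of the series both have infimum zero, so $\tau=0$. Taking means gives $\sum_jc_j^2=1$. Moments of order $p\ge1$ are finite on the left exactly for $p<\nu/2$, and on the right exactly for $p<\nu'/2$. Hence $\nu'=\nu$. Taking expected square roots and using strict concavity leaves a single nonzero $c_j$, which has modulus one.

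**Example 2.** Here $\varphi_{f_0}(u)=(1-u^2/6)/(1+u^2/6)^2$, so Assumption 4 holds. The only positive zero is $u_0=\sqrt6$, and it is simple.

In (1), some factor $\varphi_f(c_ju)$ vanishes at $u_0$. For every nonzero $c_i$, the point $|c_j/c_i|u_0$ is then a zero of $\varphi_{f_0}$, so $|c_i|=|c_j|$. Each such factor is differentiable and vanishes at $u_0$, so there is only one. Since $\varphi_{f_0}$ decays only polynomially, $\tau\le0$. Comparing variances gives $c_j^2=1-\tau\ge1$.

**Corollary 1.** Assumption 3 was used only to obtain $|c_1|\ge1$ from Lemma A.2. When $w=0$ and $\mathcal D=\{f_0\}$, that lemma gives $\sum_jc_j^2\le1$, and (1) gives
$$\varrho(u)=\sum_jc_j^2\,\varrho(c_ju)\quad\text{near zero.}$$
Hence $\sup_{|u|\le\delta}|\varrho|\le\sup_{|u|\le|c_1|\delta}|\varrho|$ for small $\delta$. If $|c_1|<1$, iteration gives $\varrho=0$ near zero. This contradicts the strict sign established in Lemma A.2. $\square$

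### A.7 Proof of Proposition 4

By dilation and Taylor approximation, choose real polynomials $Q_n$ that are zero-free and bounded by $2$ on the closed disc, with $\|Q_n-S_n\|\to0$. Take $\Phi'=\Phi\Psi Q_n/Q_n(0)$. The criterion is invariant to scale, so we may take the residual filter to be
$$a(z)=Q_n(z)\Psi(z)/\Psi(1/z).$$
On the circle, $|a|\le2$ and $\||a|^2-1\|\to0$. By (A.3), its coefficients satisfy $\sup_j|a_j|\to0$.

The joint cumulant of $i$ copies of $u_0$ and $l$ copies of $u_h$ is a fixed multiple of $s_{il}(h)=\sum_ja_j^ia_{j+h}^l$. Parseval's identity gives $\sum_{h\ge1}s_{11}(h)^2\to0$. For each $i\ge1$, the Fourier series with coefficients $a_j^i$ is uniformly bounded. Hence, for $l\ge2$,
$$\sum_hs_{il}(h)^2\le C\sum_ja_j^{2l}\to0 .$$
The case $i\ge2$ is symmetric.

Each entry of $\Gamma(h)$ is a finite sum of products of bounded cumulants, and each product contains at least one mixed cumulant. The squares of these entries, summed over $h\ge1$, therefore tend to zero. The marginal cumulants of orders $3$ to $2K$ also tend to zero. So $\Gamma(0)$ tends to its value for a standard Gaussian variable, which is invertible. Hence $\mathcal L(\Phi')\to0$. $\square$

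### A.8 Proof of Proposition 5

We place many copies of the filter far apart, in the spirit of the Poisson construction of Bickel and Bühlmann (1997).

Write $[a]=\sum_j|\hat a(j)|^\alpha$. If $[a_n]\to0$, then $a_n(L)\epsilon_t\to0$ in probability. Uniform convergence on an annulus around the circle implies convergence in this sense. By Taylor approximation of the reciprocal, every real filter that is analytic and zero-free on the closed disc therefore generates a limit of causal autoregressions.

The function $G$ has an analytic logarithm on such an annulus. For a large integer $M$, the root $G^{1/M}$ has positive real part on the circle. Truncating its Laurent series, it suffices to treat a filter $A^M$, where $A$ is a real Laurent polynomial with $\operatorname{Re}A>0$ on the circle.

Choose $c>0$ with $|1-cA|<1$ on the circle. For $t<1$ close to one and $N$ large, the function
$$1+cA(z)\frac{z^N}{1-tz^N}=\frac{1-z^N(t-cA(z))}{1-tz^N}$$
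is analytic and zero-free on the closed disc, by the maximum principle. Its $M$-th power is
$$\sum_{k=0}^M\binom Mkc^kA(z)^kB_k(z^N),\qquad B_k(v)=\Big(\frac v{1-tv}\Big)^k .$$
We have $[B_0]=1$. For $k\ge1$, $[B_k]$ is of exact order $(1-t)^{-1-(k-1)\alpha}$.

Divide the filter by $c^M[B_M]^{1/\alpha}$. As $t\to1$, the terms with $k<M$ tend to zero, uniformly in $N$. The last term generates $A(L)^M\zeta_l$, where
$$\zeta_l=B_M(L^N)\epsilon_l\big/[B_M]^{1/\alpha}.$$
Any $N$ consecutive $\zeta_l$ are i.i.d. with the law of $\epsilon_l$. Letting $N\to\infty$ proves convergence in law.

On $T$ observations, the characteristic functions have the form $e^{-D_n(u)}$, with $D_n$ homogeneous of degree $\alpha$. The functions $D_n$ converge uniformly on the unit sphere. Their limit is positive there, because no nonzero finite filter annihilates $G$. The characteristic functions are thus eventually dominated by $e^{-\lambda|u|^\alpha}$ for some $\lambda>0$. Convergence in total variation follows as in Appendix A.5. $\square$
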